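# A Short Convergence Proof for Distributed Bayesian Filtering with the Logarithmic Opinion Pool, and a Corrected Settling Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Bandyopadhyay and Chung for the Distributed Bayesian Filtering (DBF) algorithm. The hypotheses are theirs: positive, slowly varying likelihoods, a doubly stochastic and periodically strongly connected network, and their time step size. Each agent's estimate is the centralized joint likelihood times the exponential of an explicit sum, and a geometric series bounds that sum. This gives the steady-state $L_1$ bound with a factor of two to spare. For bounded initial likelihood ratios, it also gives the published settling time whenever the network's contraction factor is at least $1/4$. An example shows that the published settling time can be false for smaller factors. Rounding it up to whole communication windows makes it valid in all cases.

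## 1 Introduction

Sensing agents that track a common target would like to use the product of all their likelihood functions, although each can communicate only with its neighbors. The logarithmic opinion pool (LogOP) suits this task because it combines densities by geometric averaging (Genest & Zidek 1986).

Filters of this kind fall into two groups. Those in the first group run many consensus rounds between measurements (Hlinka et al. 2012, Battistelli & Chisci 2014). Those in the second communicate once per measurement. They include the finite-state filter of Kayaalp et al. (2022) and the DBF algorithm of Bandyopadhyay & Chung (2018), which applies dynamic average consensus (Zhu & Martínez 2010) to log-likelihoods.

The main result on DBF is Theorem 5 of Bandyopadhyay & Chung (2018), cited below as BC. It specifies a time step size that ensures a prescribed steady-state error, and a time after which that error is nearly attained. Its proof, the only one we know, has three parts:

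- It normalizes the densities at a point where two of them cross.
- It studies the error through a conservation identity, primitivity, an eigenvector basis, a Lyapunov function and Gronwall's lemma.
- It bounds the contraction factor by a theorem of Fiedler (1972).

In this paper, we leave the logarithms unnormalized and write the error down exactly. The first two parts then reduce to one geometric series and one inequality between odds. The contraction bound is proved directly. We use no result of BC, and the only outside fact needed beyond textbook inequalities is the spectrum of a path.

Under the hypotheses of BC, we obtain every assertion of their theorem with one necessary correction. Their settling time is proved when the contraction factor is at least $1/4$, and we show that it is false for some smaller factors. Adding less than one communication window makes it valid for every admissible network.

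The individual tools are known. Unrolling a linear recursion is standard in consensus and log-linear learning (Kia et al. 2019, Nedić et al. 2017). Lemma 1 is a form of the comparison between total variation and Hilbert's projective metric (Atar & Zeitouni 1997), whose sharp version is due to Cohen & Fausti (2023). Lemma 2 uses the sorting and cut argument of Fiedler (1972) and Nedić et al. (2009). Our contribution is the shorter route to the theorem, together with its correction.

Section 2 sets up the problem and Section 3 states the two lemmas. Section 4 proves the theorem, Section 5 gives the counterexample, and Section 6 concludes.

## 2 Preliminaries and Problem Statement

The state space $\mathcal X$ is a closed subset of $\mathbb R^{n_x}$ with Lebesgue measure $\mu$. For a probability density function (pdf) $\mathcal P$, let $\mu_{\mathcal P}$ be the induced measure. We use the distances
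$$D_{L_1}(\mathcal P,\mathcal Q)=\int_{\mathcal X}|\mathcal P-\mathcal Q|\,d\mu,\qquad \|\mu_{\mathcal P}-\mu_{\mathcal Q}\|_{\rm TV}=\sup_E|\mu_{\mathcal P}(E)-\mu_{\mathcal Q}(E)|.$$
The notation $\mathcal P\propto f$ means $\mathcal P=f/\int f\,d\mu$. The Euclidean norm and its operator norm are both written $\|\cdot\|$.

### 2.1 Problem Statement

There are $N\ge2$ agents. At time $k\ge1$, agent $i$ has a normalized likelihood function $\mathcal L_k^i$. A centralized filter would use
$$\mathcal L_k^C\propto\prod_{j=1}^N\mathcal L_k^j .$$
Agent $i$ instead forms an estimate $\mathcal T_k^i$, and the error of the network is
$$d_k=\max_i D_{L_1}(\mathcal T_k^i,\mathcal L_k^C).$$
Given $\delta>0$ and $\eta\in(0,1)$, the goal is to have $\limsup_k d_k\le\delta$, and $d_k\le(1+\eta)\delta$ from an explicit time onward. The time step size $\Delta$ must exceed a practical limit $\Delta_{\min}$.

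### 2.2 Communication Network Topology

At time $k$ the agents communicate over a digraph with weight matrix $\mathcal A_k$. The entry $\mathcal A_k[i,j]$ is positive if $i=j$ or $(i,j)$ is an edge, and zero otherwise. Write $\mathcal A_{s,k}=\mathcal A_k\cdots\mathcal A_s$ and $\mathcal A_{k+1,k}=I$.

**Assumption 1.** There are an integer $\mathfrak b\ge1$ and a constant $\gamma\in(0,\frac12)$ such that, for every $k$:

1. the union of the digraphs at times $k,\dots,k+\mathfrak b-1$ is strongly connected;
2. $\mathcal A_k$ is doubly stochastic;
3. every nonzero entry of $\mathcal A_{k,k+\mathfrak b-1}$ is at least $\gamma$.

Let $J=\mathbf 1\mathbf 1^T/N$. A doubly stochastic matrix $A$ satisfies $AJ=JA=J$ and $\|A\|=1$. Hence $\|A-J\|\le1$ is its second largest singular value, and $(A-J)(A'-J)=AA'-J$ for any two such matrices. Define the window length and the contraction factor by
$$m=\mathfrak b(N-1),\qquad \sigma_m=\sup_k\|\mathcal A_{k,k+m-1}-J\|.$$
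Splitting a product into windows of length $m$ and a remainder gives, with $0^0=1$,
$$\|\mathcal A_{s+1,k}-J\|\le\sigma_m^{\lfloor (k-s)/m\rfloor},\qquad s\le k. \tag{1}$$

## 3 Logarithmic Opinion Pool and Convergence

The LogOP of pdfs $\mathcal P^j$ with weights $\alpha_j$ is proportional to $\prod_j(\mathcal P^j)^{\alpha_j}$. It is therefore linear in the logarithms, up to a constant. Taking logarithms requires positivity.

**Assumption 2.** All pdfs are strictly positive on $\mathcal X$.

Our first lemma converts an error in the logarithm into an $L_1$ error, whatever the normalizing constant. The second bounds the contraction factor. They are proved in Appendices A and B.

**Lemma 1.** Under Assumption 2, any two pdfs satisfy $\|\mu_{\mathcal P}-\mu_{\mathcal Q}\|_{\rm TV}=\frac12D_{L_1}(\mathcal P,\mathcal Q)$. If $\mathcal P\propto\mathcal Qe^h$ with $|h|\le\varepsilon$, then $D_{L_1}(\mathcal P,\mathcal Q)\le\varepsilon$.

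**Lemma 2.** Under Assumption 1,
$$\sigma_m\le\left(1-\frac{4(\gamma-\gamma^N)}{1-\gamma}\sin^2\frac{\pi}{2N}\right)^{1/2}<1. \tag{2}$$

## 4 Distributed Bayesian Filtering Algorithm

The last assumption limits how fast the likelihoods change.

**Assumption 3.** There is a constant $\theta_L>0$ such that $|\log\mathcal L_k^i-\log\mathcal L_{k-1}^i|\le\Delta\theta_L$ on $\mathcal X$, for all $i$ and all $k\ge2$.

**Algorithm 1 (fusion step of DBF).** Agent $i$ starts from $\mathcal U_1^i=\mathcal L_1^i$ and computes
$$\mathcal U_k^i\propto\frac{\mathcal L_k^i}{\mathcal L_{k-1}^i}\prod_{j=1}^N(\mathcal U_{k-1}^j)^{\mathcal A_k[i,j]}\quad(k\ge2),\qquad \mathcal T_k^i\propto(\mathcal U_k^i)^N\quad(k\ge1).$$

The agent then uses $\mathcal T_k^i$ as the likelihood in Bayes' rule, a step that does not affect $d_k$. As in BC, the normalizing integrals defining $\mathcal U_k^i$, $\mathcal T_k^i$ and $\mathcal L_k^C$ are taken to be finite.

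Set
$$\mathfrak D_1=2\log\max_{j,l}\sup_{x\in\mathcal X}\frac{\mathcal L_1^l(x)}{\mathcal L_1^j(x)},\qquad a=\log(1+\delta),\qquad c=N^{3/2}\mathfrak D_1,\qquad g=\log\frac{1+(1+\eta)\delta}{1+\delta}.$$
When $\mathfrak D_1<\infty$, put $\tau=0$ if $c\le a$, and otherwise
$$\tau=\frac{1}{\log\sigma_m}\log\frac{g}{c-a}.$$
If $\sigma_m=0$, this last formula is undefined and we replace it by $\tau=1$. The settling time of BC and its corrected version are, respectively,
$$\kappa=\lceil m\tau\rceil+1,\qquad \kappa^\star=m\lceil\tau\rceil+1 .$$
They satisfy $\kappa\le\kappa^\star<\kappa+m$.

**Theorem 3.** Suppose that Assumptions 1–3 hold and that the agents run Algorithm 1 with
$$\Delta=\frac{(1-\sigma_m)\log(1+\delta)}{2\mathfrak bN(N-1)\sqrt N\,\theta_L}. \tag{3}$$

**(i)** The factor $\sigma_m$ satisfies (2). Moreover, $\Delta>\Delta_{\min}$ exactly when $\delta>\delta_{\min}$, where
$$\delta_{\min}=\exp\left(\frac{2\mathfrak bN(N-1)\sqrt N\,\theta_L\Delta_{\min}}{1-\sigma_m}\right)-1 .$$

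**(ii)** The steady-state error satisfies $\limsup_{k\to\infty}d_k\le\frac12\log(1+\delta)\le\delta$.

**(iii)** If $\mathfrak D_1<\infty$, then $d_k\le(1+\eta)\delta$ for all $k\ge\kappa^\star$. If also $\sigma_m\ge\frac14$, this holds for all $k\ge\kappa$.

**(iv)** The bounds in (ii) and (iii), divided by two, hold for $\max_i\|\mu_{\mathcal T_k^i}-\mu_{\mathcal L_k^C}\|_{\rm TV}$.

*Proof.* Part (i) is Lemma 2 together with a rearrangement of (3). Part (iv) follows from (ii), (iii) and Lemma 1.

**Step 1: the error as a sum.** Fix $x\in\mathcal X$, and let $\ell_k\in\mathbb R^N$ have entries $\ell_k^i=\log\mathcal L_k^i(x)$. Put $u_0=\ell_0=0$ and
$$u_k=\mathcal A_ku_{k-1}+\ell_k-\ell_{k-1}.$$
By induction, $\mathcal U_k^i\propto\exp(u_k^i)$ as functions of $x$. Every entry of $NJ\ell_k$ equals $\sum_j\ell_k^j$, so
$$\mathcal T_k^i\propto\mathcal L_k^C\exp(Nz_k^i),\qquad z_k:=u_k-J\ell_k=\sum_{s=1}^k(\mathcal A_{s+1,k}-J)(\ell_s-\ell_{s-1}). \tag{4}$$

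**Step 2: bounding the sum.** By (1), Assumption 3 and (3), the norms of the terms with $s\ge2$ add up to at most
$$\sqrt N\Delta\theta_L\sum_{n\ge0}\sigma_m^{\lfloor n/m\rfloor}=\frac{m\sqrt N\Delta\theta_L}{1-\sigma_m}=\frac{a}{2N}. \tag{5}$$
For the term $s=1$, let $R(x)=\max_j\ell_1^j-\min_j\ell_1^j$ and $q=\lfloor(k-1)/m\rfloor$. The matrix $\mathcal A_{2,k}-J$ annihilates $\mathbf 1$, so we may center the entries of $\ell_1$ in $[-R/2,R/2]$. By (1),
$$\|(\mathcal A_{2,k}-J)\ell_1\|\le\tfrac12\sqrt N\,R\,\sigma_m^q. \tag{6}$$
Suppose that $\mathfrak D_1<\infty$. Since $R\le\mathfrak D_1/2$, applying Lemma 1 to (4) gives
$$d_k\le\frac a2+\frac c4\,\sigma_m^{q}\qquad\text{for all }k\ge1. \tag{7}$$
Letting $k\to\infty$ proves (ii). Appendix C extends (ii) to $\mathfrak D_1=\infty$.

**Step 3: the settling time.** If $c\le a$, then (7) gives $d_k\le a\le\delta$ for every $k$. Otherwise, $(c-a)\sigma_m^\tau\le g$ by the definition of $\tau$.

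If $k\ge\kappa^\star$, then $q\ge\tau$. If $k\ge\kappa$ and $\sigma_m\ge\frac14$, then $q>\tau-1$. In both cases $\sigma_m^q\le4\sigma_m^\tau$, and therefore
$$c\,\sigma_m^q\le a+(c-a)\sigma_m^q\le a+4g.$$
Now (7) gives
$$d_k\le a+g=\log\bigl(1+(1+\eta)\delta\bigr)\le(1+\eta)\delta. \qquad\blacksquare$$

**Remark 1.** BC write the steady-state bound with a limit, which we read as an upper limit. Their restriction $\delta<2/(1+\eta)$ is not needed. They also define $\mathfrak D_1$ as a maximum, which presupposes that it is finite. Thus Appendix C covers a case beyond their argument.

**Remark 2.** Inequality (7) remains true when $\sigma_m$ is increased. Hence the formula for $\kappa$ is also valid for every admissible network once $\sigma_m$ is replaced by $\max(\sigma_m,\frac14)$ in $\tau$.

**Remark 3.** Steps 1–3 use the window length only through (1). For a fixed, strongly connected network, (1) holds with $1$ and $\|\mathcal A-J\|$ in place of $m$ and $\sigma_m$, and $\|\mathcal A-J\|<1$ by Appendix B. Then $\kappa=\kappa^\star$, and we recover the corollary of BC for static networks.

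## 5 Numerical Example

The formula for $\kappa$ treats $\sigma_m^{\lfloor(k-1)/m\rfloor}$ as if it were $\sigma_m^{(k-1)/m}$. It can therefore count on mixing that has not yet occurred. The following example shows that some restriction on $\sigma_m$ is necessary.

Take $N=2$ and any $\mathfrak b\ge2$, so that $m=\mathfrak b$. Let $\omega=40^{-\mathfrak b}$ and
$$\mathcal A_k=\begin{cases}J+\omega(I-J),&k\equiv1\pmod{\mathfrak b},\\ I,&\text{otherwise.}\end{cases}$$
Every product of $\mathfrak b$ consecutive matrices equals $J+\omega(I-J)$. Hence Assumption 1 holds with $\gamma=(1-\omega)/2$, and $\sigma_m=\omega$.

Let $\mathcal X=[0,1]\cup[2,3]$. We use pdfs that are constant on each interval and list their two values. For all $k$, set
$$\mathcal L_k^1=(\tfrac34,\tfrac14),\qquad \mathcal L_k^2=(\tfrac14,\tfrac34).$$
Assumption 2 holds, and Assumption 3 holds for any $\theta_L$. Choose $\delta=\eta=\frac12$, take $\Delta$ from (3), and let $\Delta_{\min}<\Delta$. Then $\mathfrak D_1=2\log3$ and
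$$\frac{c-a}{g}=\frac{2^{5/2}\log3-\log(3/2)}{\log(7/6)}\approx37.7\in(1,40).$$
It follows that $0<\tau<1/\mathfrak b$, so $\kappa=2$ and $\kappa^\star=\mathfrak b+1$.

However, $\mathcal A_2=\dots=\mathcal A_{\mathfrak b}=I$. For $2\le k\le\mathfrak b$ we therefore have $\mathcal T_k^1=(\frac9{10},\frac1{10})$, while $\mathcal L_k^C=(\frac12,\frac12)$. Thus
$$d_k=\tfrac45>\tfrac34=(1+\eta)\delta .$$
The bound fails at every time from $\kappa$ to $\kappa^\star-1$, so $\kappa^\star$ is the exact settling time here.

These two pdfs also never take the same value. Hence the crossing point used by BC (their Lemma 1) need not exist under Assumptions 1–3.

## 6 Conclusions

Under Assumptions 1–3, the convergence of the DBF algorithm follows from the identity (4), a geometric series and two elementary lemmas. For bounded initial likelihood ratios, the settling time $\kappa^\star$ is always valid, and the published time $\kappa$ is valid when $\sigma_m\ge\frac14$. Section 5 shows that this restriction cannot simply be dropped. We do not claim that $\frac14$ is the best threshold.

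## Appendix A. Proof of Lemma 1

Let $E=\{\mathcal P>\mathcal Q\}$, $\alpha=\mu_{\mathcal P}(E)$ and $\beta=\mu_{\mathcal Q}(E)$. Since $\mathcal P-\mathcal Q$ integrates to zero, the TV distance is $\alpha-\beta$ and the $L_1$ distance is $2(\alpha-\beta)$.

If $\alpha=\beta$, we are done. Otherwise $0<\beta<\alpha<1$, and the normalizing constant cancels from the odds:
$$\frac{\alpha}{1-\alpha}=\frac{\int_E\mathcal Qe^h\,d\mu}{\int_{\mathcal X\setminus E}\mathcal Qe^h\,d\mu}\le e^{2\varepsilon}\frac{\beta}{1-\beta}.$$
The function $\log\frac{t}{1-t}$ has derivative at least $4$ on $(0,1)$, so $4(\alpha-\beta)\le2\varepsilon$. $\blacksquare$

## Appendix B. Proof of Lemma 2

Let $B=\mathcal A_{k,k+\mathfrak b-1}$. Its factors are nonnegative with positive diagonals. Hence $B_{ij}\ge\gamma$ whenever $i=j$ or $(i,j)$ is an edge of the union graph.

Take $v\perp\mathbf 1$, and relabel the agents so that $v_1\le\dots\le v_N$. Put $p_{it}=\sum_{j\le t}B_{ij}$. Summing the variances of $v$ under the rows of $B$ gives
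$$\|v\|^2-\|Bv\|^2=\sum_i\sum_{j<l}B_{ij}B_{il}(v_l-v_j)^2\ \ge\ \sum_{t=1}^{N-1}(v_{t+1}-v_t)^2\sum_ip_{it}(1-p_{it}),$$
where we used $(v_l-v_j)^2\ge\sum_{j\le t<l}(v_{t+1}-v_t)^2$.

By strong connectivity, edges cross the cut between $\{1,\dots,t\}$ and its complement in both directions. So at least two rows have weight at least $\gamma$ on each side of the cut, and
$$\sum_ip_{it}(1-p_{it})\ge2\gamma(1-\gamma)\ge\gamma.$$

The Laplacian of the $N$-vertex path has eigenvalues $4\sin^2\frac{\pi r}{2N}$ for $0\le r<N$, with eigenvectors $\bigl(\cos\frac{\pi r(2j-1)}{2N}\bigr)_{j}$. Since $v\perp\mathbf 1$,
$$\sum_t(v_{t+1}-v_t)^2\ge\lambda\|v\|^2,\qquad\lambda=4\sin^2\frac{\pi}{2N}.$$
Therefore $\|B-J\|^2\le\rho:=1-\gamma\lambda$. A window consists of $N-1$ such blocks, so
$$\sigma_m^2\le\rho^{N-1}=1-\gamma\lambda\sum_{r=0}^{N-2}\rho^r\le1-\gamma\lambda\sum_{r=0}^{N-2}\gamma^r=1-\lambda\,\frac{\gamma-\gamma^N}{1-\gamma}.$$
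The second inequality is an equality when $N=2$. When $N\ge3$, it holds because $\lambda\le1$ gives $\rho\ge1-\gamma>\gamma$. $\blacksquare$

## Appendix C. Unbounded Initial Likelihood Ratios

We prove Theorem 3(ii) without assuming $\mathfrak D_1<\infty$. Fix $i$ and write $Nz_k^i=f_k+h_k$, where $f_k$ comes from the term $s=1$ in (4). By (5) and (6),
$$|h_k|\le a/2,\qquad |f_k|\le\epsilon_kR,\qquad \epsilon_k=\tfrac12N^{3/2}\sigma_m^{\lfloor(k-1)/m\rfloor}.$$
Let $\mathcal Q_k\propto\mathcal L_k^Ce^{h_k}$, so that $\mathcal T_k^i\propto\mathcal Q_ke^{f_k}$. Lemma 1 gives $D_{L_1}(\mathcal Q_k,\mathcal L_k^C)\le a/2$. It remains to show that $D_{L_1}(\mathcal T_k^i,\mathcal Q_k)\to0$.

Assumption 3 gives $\mathcal Q_k\le e^{a+2N\Delta\theta_Lk}\mathcal L_1^C$. Also, $e^R\prod_j\mathcal L_1^j\le\max_j(\mathcal L_1^j)^N$, which is integrable because every $\mathcal T_1^j$ is defined. Hence $\int e^R\mathcal Q_k\,d\mu\le e^{Ck}$ for some constant $C$. Once $\epsilon_k\le1$, Jensen's inequality yields
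$$\int|e^{f_k}-1|\,\mathcal Q_k\,d\mu\le\int e^{\epsilon_kR}\mathcal Q_k\,d\mu-1\le e^{Ck\epsilon_k}-1\longrightarrow0.$$
Thus $\mathcal Q_ke^{f_k}-\mathcal Q_k\to0$ in $L_1$. In particular, $Z_k=\int\mathcal Q_ke^{f_k}\,d\mu\to1$. Normalizing $\mathcal Q_ke^{f_k}$ changes it by $|1-Z_k|$ in $L_1$, so $D_{L_1}(\mathcal T_k^i,\mathcal Q_k)\to0$. $\blacksquare$
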